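# Robust MIMO Precoding Without Convexity: The Sharp Limit of Channel Diagonalization

Claude

*Autonomous unpublished manuscript*

***Abstract*—For convex uncertainty sets defined through singular values, the worst-case SNR design of a multi-input multi-output (MIMO) precoder is known to reduce to a real-vector problem in which the channel error is diagonal. In this paper, we determine how far this reduction extends without convexity. We consider all compact unitarily-invariant sets that are monotone, i.e., closed under decreasing singular values, and a total power constraint. With $r$ eigenmodes, the largest factor by which the diagonal problem overestimates the optimal worst-case SNR is $(1/8+o(1))\sqrt r$. This factor is approached by bounded errors that consist of a rank-constrained part and a norm-bounded part. The power allocation of the diagonal problem can be arbitrarily far from optimal, even for $r=2$. However, its normalized square root always attains at least $2/(1+\sqrt r)$ times the optimum, as a consequence of a weighted form of Mirsky's inequality. Finally, we construct a different concave real-vector problem that yields a precoder within a factor $(1+o(1))\ln r$ of the optimum for every set in the class.**

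***Index Terms*—Channel diagonalization, eigenvalue interlacing, imperfect CSIT, maximin, MIMO, nonconvex uncertainty set, worst-case robustness.**

## I. Introduction

A MIMO transmitter rarely knows its channel exactly. In the worst-case approach to imperfect channel state information at the transmitter (CSIT), the error is confined to an uncertainty set, and the precoder is designed for the least favorable member of that set. Such a design is a game between two matrices. It is most useful when both matrices can be aligned with the nominal channel, so that only a power allocation remains.

For the received signal-to-noise ratio (SNR), robust power allocations were studied in [2], and alignment was proved optimal for Frobenius-norm and spectral-norm balls in [3], [4]. Wang, Bengtsson, Ottersten, and Palomar [1] unified these results. Their Theorem 3 diagonalizes both the precoder and the error whenever the set is defined by symmetric, nondecreasing functions of the singular values that are convex in the error matrix. Diagonalization has also been established for mutual information and other criteria under norm-bounded errors [5], [6]. All of these sets are convex.

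Natural error models need not be convex. For example, a few propagation paths may change completely while the rest of the channel is known accurately. The error is then a low-rank matrix plus a small one. In [1], rank is accommodated only through its convex surrogate, the nuclear norm.

Matrix approximation theory does not fill this gap. With equal powers, Mirsky's inequality [7] diagonalizes the error over any unitarily-invariant set; see [8] for a recent account. With unequal powers, the worst error solves a generalized matrix nearness problem. Such problems have been treated under rank, norm, and several structural constraints [9], [10]. To our knowledge, the loss caused by diagonalization under general singular-value constraints has not been determined.

In this paper, we keep the symmetry and monotonicity assumed in [1, Theorem 3] and remove convexity. Throughout, $r$ is the smaller of the two antenna numbers, and the uncertainty sets are compact.

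We first prove a Mirsky-type inequality with column weights. It shows that the diagonal problem overestimates the optimal worst-case SNR by a factor of at most $(1+\sqrt r)/2$. It also provides a precoder with this guarantee, obtained by taking square roots of the powers that solve the diagonal problem.

We then show that the order $\sqrt r$ cannot be improved, and we find the leading constant, which is $1/8$. The same construction shows that, if the square roots are not taken, the precoder can lose an unbounded factor on $2\times2$ channels.

Finally, we show that the square-root barrier does not apply to every real-vector reduction. Sorting the eigenmodes separately at each gain level gives a concave problem whose loss is at most $(1+o(1))\ln r$.

Section II states the problem. Section III proves the upper bound, Section IV gives the examples and the sharp constant, and Section V presents the new reduction. Section VI concludes the paper.

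*Notation:* Singular values $\sigma_j(\cdot)$ and Hermitian eigenvalues $\lambda_j(\cdot)$ are in decreasing order. $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\mathbf e_i$ is the $i$th unit vector, and $\mathbf 1$ is the all-ones vector. We write $1\{\cdot\}$ for an indicator, $(x)_+=\max(x,0)$, and $\operatorname{Re}\mathbf A=(\mathbf A+\mathbf A^H)/2$.

## II. Problem Statement

### A. System Model

Consider an $M\times N$ channel $\hat{\mathbf H}-\boldsymbol\Delta$ with white noise. The transmitter knows $\hat{\mathbf H}$ and a set $\mathcal E$ containing $\boldsymbol\Delta$. With the power budget and noise variance normalized to one, the optimal worst-case SNR is

$$V=\max_{\mathbf Q\succeq\mathbf 0,\ \operatorname{Tr}\mathbf Q\le1}\ \min_{\boldsymbol\Delta\in\mathcal E}\operatorname{Tr}\big((\hat{\mathbf H}-\boldsymbol\Delta)\mathbf Q(\hat{\mathbf H}-\boldsymbol\Delta)^H\big).\tag{1}$$

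Let $r=\min\{M,N\}$, and let $\boldsymbol\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_r)$ contain the singular values of $\hat{\mathbf H}$.

### B. Channel Uncertainty Models

A compact unitarily-invariant set has the form $\mathcal E=\{\boldsymbol\Delta:\boldsymbol\sigma(\boldsymbol\Delta)\in\mathcal D\}$, where $\mathcal D\subset\mathbb R_+^r$ is nonempty, compact, and invariant under permutations.

*Definition 1:* Such a set is *monotone* if $\boldsymbol\delta\in\mathcal D$ and $\mathbf 0\le\boldsymbol\delta'\le\boldsymbol\delta$ imply $\boldsymbol\delta'\in\mathcal D$.

Monotone sets include the compact sets of [1, Theorem 3], Schatten quasi-norm balls, and sets with a separate bound on each singular value. An example of the last kind is

$$\mathcal E_{k,\varepsilon,R}=\{\boldsymbol\Delta:\sigma_{k+1}(\boldsymbol\Delta)\le\varepsilon,\ \|\boldsymbol\Delta\|_2\le R\}.\tag{2}$$

Its members are the matrices of norm at most $R$ that lie within spectral distance $\varepsilon$ of a matrix of rank at most $k$. Unless stated otherwise, $\mathcal E$ is monotone.

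Eigenmode transmission remains optimal, because the proof of [1, Theorem 2] does not use convexity of $\mathcal E$. Indeed, in the singular bases of $\hat{\mathbf H}$, the inner minimum in (1) is concave in $\mathbf Q$ and invariant under conjugation by diagonal sign matrices. Averaging over the signs makes $\mathbf Q$ diagonal.

In these bases, deleting the entries of $\boldsymbol\Delta$ outside its leading $r\times r$ block increases neither its singular values nor the column norms of the channel. It also annihilates every column beyond the $r$th. We may therefore take $M=N=r$ and $\hat{\mathbf H}=\boldsymbol\Gamma$.

For $\mathbf p\ge\mathbf 0$, define

$$C(\mathbf p,\boldsymbol\Delta)=\sum_ip_i\|(\boldsymbol\Gamma-\boldsymbol\Delta)\mathbf e_i\|^2,\qquad F(\mathbf p)=\min_{\boldsymbol\Delta\in\mathcal E}C(\mathbf p,\boldsymbol\Delta).$$

Then $V=\max_{\mathbf p\in\mathcal P}F(\mathbf p)$, where $\mathcal P=\{\mathbf p\ge\mathbf 0:\mathbf 1^T\mathbf p=1\}$. The *diagonal problem*, which is [1, eq. (24)], is

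$$V_d=\max_{\mathbf p\in\mathcal P}F_d(\mathbf p),\qquad F_d(\mathbf p)=\min_{\boldsymbol\delta\in\mathcal D}\sum_ip_i(\gamma_i-\delta_i)^2.\tag{3}$$

Always $F\le F_d$. For the convex sets of [1, Theorem 3], $V=V_d$. Our object of study is

$$\rho(r)=\sup\{V_d/V:\ \boldsymbol\Gamma\text{ arbitrary},\ \mathcal E\text{ monotone},\ V>0\}.$$

We use the following standard facts [7], [11].

- *Mirsky:* $\|\boldsymbol\sigma(\mathbf A)-\boldsymbol\sigma(\mathbf B)\|\le\|\mathbf A-\mathbf B\|_F$. In particular, $F(\mathbf 1)=F_d(\mathbf 1)$.
- *Hoffman–Wielandt:* the same inequality holds for the ordered eigenvalues of Hermitian matrices.
- *Fan–Hoffman:* $\lambda_j(\operatorname{Re}\mathbf A)\le\sigma_j(\mathbf A)$ for every $j$.

## III. Robust Precoder for Monotone Uncertainty Sets

### A. A Weighted Mirsky Inequality

Let $\mathbf X$ be an $r\times r$ Hermitian matrix with leading principal submatrices $\mathbf X_l$. Let $n_l(t)$ count the eigenvalues of $\mathbf X_l$ that are at most $t$, with $n_0=0$. By Cauchy interlacing, $n_l(t)-n_{l-1}(t)\in\{0,1\}$. Hence the set

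$$\mathcal A(t)=\{l:n_l(t)-n_{l-1}(t)=1\}\tag{4}$$

has exactly $n_r(t)$ elements. The next identity is an elementary finite-dimensional form of Krein's spectral shift formula [12].

*Lemma 1:* Let $f$ be continuously differentiable on an open interval containing a number $g$ and the spectrum of $\mathbf X$, with $f(g)=0$. Then

$$\operatorname{Tr}f(\mathbf X_l)-\operatorname{Tr}f(\mathbf X_{l-1})=-\int f'(t)\big[1\{l\in\mathcal A(t)\}-1\{g\le t\}\big]dt.\tag{5}$$

*Proof:* We have $f(\lambda)=-\int f'(t)[1\{\lambda\le t\}-1\{g\le t\}]dt$. Sum this over the eigenvalues of $\mathbf X_l$, and subtract the sum over those of $\mathbf X_{l-1}$. ■

If $f$ decreases up to $g$ and increases afterward, the right side of (5) is the integral of a nonnegative function. Combining this observation with a greedy assignment gives our main tool.

*Lemma 2:* Let $\mathbf G=\operatorname{diag}(g_1,\dots,g_r)$ be real, let $\mathbf X$ be Hermitian, and let $y_i,q_i>0$. Define

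$$h(u)=\min_iq_i(1/y_i-u)_+,\qquad c=2\int_0^\infty h(u)\,du.$$

There is a permutation $\pi$ such that

$$c\sum_iy_i^2\big(g_i-\lambda_{\pi(i)}(\mathbf X)\big)_+^2\le\sum_{i,j}\min(q_i,q_j)\,\big|[\mathbf G-\mathbf X]_{ij}\big|^2.\tag{6}$$

*Proof:* Relabel the coordinates so that $q_1\ge\dots\ge q_r$. For $f(t)=(t-g_l)^2$, the left side of (5) equals $(X_{ll}-g_l)^2+2\sum_{j<l}|X_{jl}|^2$. Multiply by $q_l$, sum over $l$, and discard the nonnegative contributions from $t\ge g_l$. This shows that the right side of (6) is at least

$$2\int\sum_{i\in\mathcal A(t)}q_i(g_i-t)_+\,dt.\tag{7}$$

Write the eigenvalues of $\mathbf X$ in increasing order as $\mu_1\le\dots\le\mu_r$. For $j=1,\dots,r$, assign to $\mu_j$ an unused index $i_j$ that minimizes $y_i(g_i-\mu_j)_+$, and call the minimum $w_j$. This defines $\pi$, and the sum on the left of (6) is $\sum_jw_j^2$.

Fix $t$, and list $\mathcal A(t)$ as $i_{k_1},\dots,i_{k_J}$, where $k_1<\dots<k_J$ and $J=n_r(t)$. Since $k_j\ge j$, the index $i=i_{k_j}$ was still available at step $j$. If $w_j>0$, it follows that $g_i-\mu_j\ge w_j/y_i$, and so

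$$q_i(g_i-t)_+\ge w_j\,h\big((t-\mu_j)/w_j\big).$$

The condition $j\le J$ is equivalent to $\mu_j\le t$. Therefore (7) is at least

$$2\sum_{j:\,w_j>0}\int_{\mu_j}^\infty w_j\,h\big((t-\mu_j)/w_j\big)\,dt=c\sum_jw_j^2.\qquad■$$

*Theorem 1:* Let $y_1,\dots,y_r\ge0$ and $b=\max_iy_i$. For every $r\times r$ matrix $\boldsymbol\Delta$, there is a permutation $\pi$ such that

$$\sum_iy_i^2\big(\gamma_i-\sigma_{\pi(i)}(\boldsymbol\Delta)\big)_+^2\le b\sum_iy_i\|(\boldsymbol\Gamma-\boldsymbol\Delta)\mathbf e_i\|^2.\tag{8}$$

*Proof:* By continuity, we may assume that all $y_i>0$. Apply Lemma 2 with $\mathbf G=\boldsymbol\Gamma$, $\mathbf X=\operatorname{Re}\boldsymbol\Delta$, and $q_i=by_i$. Then $h(u)=b(1-bu)_+$ and $c=1$.

Put $\mathbf H=\boldsymbol\Gamma-\boldsymbol\Delta$. Since $|[\operatorname{Re}\mathbf H]_{ij}|^2\le(|H_{ij}|^2+|H_{ji}|^2)/2$, the right side of (6) is at most $\sum_{i,j}q_j|H_{ij}|^2$. This is the right side of (8). The Fan–Hoffman inequality completes the proof. ■

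For equal weights, (8) is the one-sided form of Mirsky's inequality.

### B. Square-Root Power Allocation

*Theorem 2:* Let $\mathcal E$ be monotone, let $\mathbf p^d$ solve (3), and set

$$q_i^\star=\frac{\sqrt{p_i^d}}{\sum_j\sqrt{p_j^d}}.\tag{9}$$

Then

$$F(\mathbf q^\star)\le V\le V_d\le\frac{1+\sqrt r}{2}\,F(\mathbf q^\star).$$

*Proof:* Put $y_i=\sqrt{p_i^d}$, and apply Theorem 1 to an error $\boldsymbol\Delta$ attaining $F(\mathbf y)$. By monotonicity, the vector with entries $\min\{\gamma_i,\sigma_{\pi(i)}(\boldsymbol\Delta)\}$ belongs to $\mathcal D$. Hence

$$V_d\le bF(\mathbf y)=b\,(\mathbf 1^T\mathbf y)\,F(\mathbf q^\star).\tag{10}$$

Write $b=\cos\phi$ with $0\le\phi\le\pi/2$. Since $\|\mathbf y\|=1$, the Cauchy–Schwarz inequality gives

$$b\,\mathbf 1^T\mathbf y\le\cos^2\phi+\sqrt{r-1}\,\cos\phi\sin\phi\le\frac{1+\sqrt r}{2}.$$

The other two inequalities follow from the definitions. ■

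Thus, any solution of the diagonal problem can be converted into a precoder whose performance is certified against all errors in $\mathcal E$.

## IV. Limits of Channel Diagonalization

### A. Rank-Constrained Plus Norm-Bounded Errors

*Theorem 3:* The following statements hold for the sets (2).

1) Let $1\le k<r$ and $\varepsilon>0$. There are $\boldsymbol\Gamma$ and $R$ such that $V>0$ and
$$\frac{V_d}{V}\ge\frac{\sqrt k}{2(2+\sqrt k/\varepsilon)(2+1/\varepsilon)}.$$
Letting $\varepsilon\to\infty$ with $k=r-1$ gives $\rho(r)\ge\sqrt{r-1}/8$.

2) For every $x\ge1$, there is an instance with $r=2$ and $k=1$ in which (3) has a unique solution $\mathbf p^d$ and $F(\mathbf p^d)/V\le18/x$.

*Proof:* For $x\ge1$, take

$$\gamma_1=\dots=\gamma_k=\varepsilon+x,\qquad\gamma_{k+1}=\varepsilon+1,$$

and let the remaining gains be zero. Define

$$\beta^2=\frac{(\gamma_1^2-\varepsilon^2)(\gamma_{k+1}^2-\varepsilon^2)}{k\varepsilon^2}=\frac xk\Big(2+\frac x\varepsilon\Big)\Big(2+\frac1\varepsilon\Big),$$

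and choose any $R\ge\gamma_1+\beta\sqrt k$.

A vector in $\mathcal D$ has at most $k$ entries above $\varepsilon$. It must therefore leave a residual on one of the first $k+1$ modes, and it can cancel all the other modes. Consequently,

$$F_d(\mathbf p)=\min\{x^2p_1,\dots,x^2p_k,\ p_{k+1}\}.$$

It follows that $V_d=(1+k/x^2)^{-1}$. The unique solution has $p_i^d=V_d/x^2$ for $i\le k$ and $p_{k+1}^d=V_d$. Also, $V>0$ by Theorem 2.

Now consider the nondiagonal error

$$\boldsymbol\Delta_0=\boldsymbol\Gamma+\beta\,\mathbf e_{k+1}(\mathbf e_1+\dots+\mathbf e_k)^T.$$

It has rank $k+1$ and norm at most $R$. The span of $(\mathbf e_1+\dots+\mathbf e_k)/\sqrt k$ and $\mathbf e_{k+1}$ is invariant under $\boldsymbol\Delta_0$ and its adjoint. On this span, $\boldsymbol\Delta_0$ acts as

$$\begin{bmatrix}\gamma_1&0\\ \beta\sqrt k&\gamma_{k+1}\end{bmatrix}.$$

The Gram matrix of this block has characteristic polynomial $(\gamma_1^2-t)(\gamma_{k+1}^2-t)-k\beta^2t$, which vanishes at $t=\varepsilon^2$. Hence $\sigma_{k+1}(\boldsymbol\Delta_0)\le\varepsilon$, so $\boldsymbol\Delta_0\in\mathcal E$ and

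$$F(\mathbf p)\le\beta^2(p_1+\dots+p_k).\tag{11}$$

For the first statement, take $x=\sqrt k$. Then $V_d=1/2$ and $V\le\beta^2$.

For the second, take $k=1$ and $\varepsilon=x$. Then $\beta^2\le9x$, and (11) gives $F(\mathbf p^d)\le9x/(1+x^2)\le9/x$. On the other hand, $V\ge F(\mathbf 1/2)=F_d(\mathbf 1/2)=1/2$. ■

The error $\boldsymbol\Delta_0$ cancels mode $k+1$ entirely, at the price of a small leakage from each of the $k$ stronger modes. A diagonal error cannot share this price. The gap does not require an ill-conditioned channel: for $\varepsilon=\sqrt k$ and $r=k+1$, the condition number of $\boldsymbol\Gamma$ is below two and $V_d/V\ge\sqrt k/18$.

For a numerical illustration, take $\boldsymbol\Gamma=\operatorname{diag}(200,101)$ and $\mathcal E=\mathcal E_{1,100,225}$. The diagonal problem predicts an SNR above $0.999$. By (11), its solution achieves less than $0.061$. By (10), the square-root allocation achieves at least $0.99$, a gain of more than 12 dB.

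A large gap does require large errors. If $\|\boldsymbol\Delta\|_2\le\alpha\gamma_1$ on $\mathcal E$ with $\alpha<1$, beamforming gives $V\ge(1-\alpha)^2\gamma_1^2$, whereas $V_d\le\gamma_1^2$.

### B. The Sharp Constant

Theorems 2 and 3 determine $\rho(r)$ to within a constant factor. The next result shows that the preceding examples are asymptotically extremal among all monotone sets.

*Theorem 4:* $\displaystyle\lim_{r\to\infty}\rho(r)/\sqrt r=1/8$.

*Proof:* The lower bound is given by Theorem 3. The upper bound is proved in Appendix A. ■

Monotonicity is what limits the gap to order $\sqrt r$.

*Proposition 1:* For square channels with $r\ge2$ and arbitrary compact unitarily-invariant sets, the supremum of $V_d/V$ lies between $(r-1)/3$ and $r$.

*Proof:* For the upper bound, $V_d\le F_d(\mathbf 1)=F(\mathbf 1)\le rV$.

For the lower bound, let $\boldsymbol\Gamma=\operatorname{diag}(1,0,\dots,0)$, and let $\mathcal D$ consist of the permutations of $(2,0,\dots,0)$. Then $V_d\ge F_d(\mathbf e_1)=1$. The error $\mathbf e_1(1,\beta,\dots,\beta)$ with $\beta^2=3/(r-1)$ is admissible. It gives $V\le3/(r-1)$. ■

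## V. Robust Precoder Beyond Diagonalization

The diagonal problem assigns each singular value of the error to a single eigenmode. We now allow this assignment to change with the gain level.

For $\nu\ge0$, let $\ell_1(\nu)\ge\dots\ge\ell_r(\nu)$ be the numbers $p_i(\gamma_i^2-\nu)_+$ in decreasing order. For $\tau>0$, and with $\boldsymbol\delta$ sorted in decreasing order, define

$$\Phi_\tau(\mathbf p,\boldsymbol\delta)=\sum_{j=1}^r\int_{\delta_j^2}^\infty\frac{\ell_j(\nu)}{\nu+\tau}\,d\nu,\qquad W_\tau=\max_{\mathbf p\in\mathcal P}\min_{\boldsymbol\delta\in\mathcal D}\Phi_\tau(\mathbf p,\boldsymbol\delta).\tag{12}$$

At level $\nu$, the numerators in (12) add up to the sum of the $J(\nu)$ smallest numbers $p_i(\gamma_i^2-\nu)_+$, where $J(\nu)=\#\{j:\delta_j^2\le\nu\}$. Hence $\Phi_\tau$ is concave in $\mathbf p$.

It is also nonincreasing in each $\delta_j$. For a set defined by bounds $\sigma_j(\boldsymbol\Delta)\le\bar\delta_j$ with $\bar\delta_1\ge\dots\ge\bar\delta_r$, such as (2), the inner minimum is therefore attained at $\bar{\boldsymbol\delta}$. In that case, (12) maximizes an explicit concave function over the simplex.

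*Proposition 2:* Let $\mathcal E$ be monotone, $\mathbf p\in\mathcal P$, and $\tau>0$.

1) For every $\boldsymbol\Delta$,
$$\Phi_\tau(\mathbf p,\boldsymbol\sigma(\boldsymbol\Delta))\le2\Big[1+\ln\Big(1+\frac{\|\boldsymbol\Gamma-\boldsymbol\Delta\|_2}{\sqrt\tau}\Big)\Big]C(\mathbf p,\boldsymbol\Delta).\tag{13}$$

2) For every $\boldsymbol\delta\in\mathcal D$,
$$\sqrt{F(\mathbf p)}\le\sqrt{\Phi_\tau(\mathbf p,\boldsymbol\delta)}+2\sqrt\tau.\tag{14}$$

*Proof:* See Appendix B. ■

*Theorem 5:* Let $\mathcal E$ be monotone, $V>0$, and $0<\eta<1$. The equation $\tau=\eta^2W_\tau$ has a unique positive solution. For this $\tau$, let $\mathbf p^s$ solve (12), and put $\hat{\mathbf p}=(1-\eta)\mathbf p^s+\eta\mathbf 1/r$. Then

$$V\le(1+2\eta)^2W_\tau\le\Lambda\,F(\hat{\mathbf p}),\qquad\Lambda=\frac{2(1+2\eta)^2}{1-\eta}\Big[1+\ln\Big(1+\sqrt{r/\eta^3}\Big)\Big].$$

For $r\ge3$, the choice $\eta=1/\ln r$ gives $\Lambda=(1+o(1))\ln r$.

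*Proof:* For $\tau<\tau'$, we have $(\tau/\tau')W_\tau\le W_{\tau'}\le W_\tau$. Thus $\tau-\eta^2W_\tau$ is continuous and strictly increasing, and it is positive for large $\tau$. By (14),

$$\sqrt V\le\sqrt{W_\tau}+2\sqrt\tau,$$

so the same function is negative for small $\tau$. This proves existence and uniqueness. Substituting $\tau=\eta^2W_\tau$ in the last display gives the first inequality.

For any $\boldsymbol\Delta\in\mathcal E$,

$$C(\hat{\mathbf p},\boldsymbol\Delta)=(1-\eta)\,C(\mathbf p^s,\boldsymbol\Delta)+\frac\eta r\|\boldsymbol\Gamma-\boldsymbol\Delta\|_F^2.$$

If $\|\boldsymbol\Gamma-\boldsymbol\Delta\|_F^2\ge rW_\tau/\eta$, this is at least $W_\tau$. Otherwise $\|\boldsymbol\Gamma-\boldsymbol\Delta\|_2^2/\tau\le r/\eta^3$, and (13) gives

$$C(\mathbf p^s,\boldsymbol\Delta)\ge\frac{W_\tau}{2\big[1+\ln(1+\sqrt{r/\eta^3})\big]}.$$

The second inequality follows in both cases. ■

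The parameter $\tau$ can be found by bisection. For small arrays, Theorem 2 has the better numerical guarantee. The improvement in Theorem 5 concerns the growth with $r$.

The logarithm cannot be removed from the comparison of $W_\tau$ with $V$. Take $\boldsymbol\Gamma=\mathbf I$ and $\mathcal E=\mathcal E_{r-1,0,1}$. Then $F(\mathbf 1/r)=V_d=1/r$, so $V=1/r$, while

$$W_\tau=\frac{(1+\tau)\ln(1+1/\tau)-1}{r}.$$

For $\eta=1/\ln r$, Theorem 5 implies $\tau=r^{-1+o(1)}$. Hence $W_\tau/V=(1+o(1))\ln r$.

## VI. Conclusion

We have determined how the diagonal reduction of worst-case SNR precoding depends on its hypotheses. It is exact for the convex sets of [1]. Its largest error factor is $(1/8+o(1))\sqrt r$ for monotone sets, and $\Theta(r)$ for arbitrary compact unitarily-invariant sets on square channels. For monotone sets, a square-root allocation restores a performance guarantee, and a level-by-level reduction lowers the guaranteed loss to $(1+o(1))\ln r$. We do not know whether a comparably explicit concave problem achieves a constant factor for all monotone sets.

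## Appendix

### A. Proof of Theorem 4

We improve (10) in two ways. We use the fact that a single column carries the largest power. We also bound the coupling between lightly and heavily loaded columns more accurately.

Fix an integer $m\ge1$, put $\theta=m^2/\sqrt r$, and let $r$ be large enough that $\theta<1/8$. Let $y_i=\sqrt{p_i^d}$ and $b=\max_iy_i$. If $b\le1/8$, then (10) already gives $V_d\le\sqrt r\,V/8$. Assume from now on that $b>1/8$.

*Step 1: Choice of weights.* Let $L=\{i:y_i\le\theta\}$. For $i\in L$, let $z_i$ be the smallest positive multiple of $1/(m\sqrt r)$ that is at least $y_i$. Then $z_i\le\theta$, and $L$ splits into at most $m^3$ groups on which $z_i$ is constant. For $i\notin L$, let $z_i=y_i$. Define

$$q_i=\begin{cases}bz_i/4,&i\in L,\\ mbz_i,&i\notin L.\end{cases}$$

An index attaining $b$ lies outside $L$, so $\sum_{i\in L}y_i\le\sqrt{r(1-b^2)}$. Also, $\sum_{i\notin L}y_i\le1/\theta$. Using $b\le1$ and $b\sqrt{1-b^2}\le1/2$, we obtain

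$$\mathbf 1^T\mathbf q\le\Big(\frac18+\frac5{4m}\Big)\sqrt r.\tag{15}$$

Let $\boldsymbol\Delta\in\mathcal E$ attain $F(\mathbf q)$, and put $\mathbf H=\boldsymbol\Gamma-\boldsymbol\Delta$. Then

$$F(\mathbf q)=\sum_{i,j}q_j|H_{ij}|^2\le(\mathbf 1^T\mathbf q)\,V.\tag{16}$$

*Step 2: Removal of the coupling within $L$.* Write $\operatorname{Re}\mathbf H=\mathbf S_0+\mathbf S_1$, where $\mathbf S_0$ retains only the $L\times L$ block.

A positive semidefinite matrix partitioned into $n$ groups is at most $n$ times its block-diagonal part. This is the usual pinching inequality: the block-diagonal part is an average of $n$ unitary conjugates of the matrix, one of which is the matrix itself. Let $\mathbf B$ be $m^3$ times the block-diagonal part of $(\mathbf S_0^2)^{1/2}$ with respect to our groups. Since $q_i\ge1/(32m\sqrt r)$ on $L$,

$$\mathbf S_0\preceq\mathbf B,\qquad\|\mathbf B\|_F^2\le m^6\sum_{j\in L}\|\mathbf H\mathbf e_j\|^2\le32m^7\sqrt r\,F(\mathbf q).$$

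Choose a unitary $\mathbf U$, acting within each group and as the identity outside $L$, such that

$$\mathbf U^H(\boldsymbol\Gamma-\mathbf B)\mathbf U=\mathbf G=\operatorname{diag}(g_1,\dots,g_r).$$

Within each group, order the $g_i$ in the same way as the $\gamma_i$. Outside $L$, we have $g_i=\gamma_i$. Applying the Hoffman–Wielandt inequality to each group yields

$$\sum_iy_i^2(\gamma_i-g_i)^2\le\theta^2\|\mathbf B\|_F^2\le\frac{32m^{11}}{\sqrt r}F(\mathbf q).\tag{17}$$

Put $\mathbf X=\mathbf G-\mathbf U^H\mathbf S_1\mathbf U$. Then $\mathbf X\preceq\mathbf U^H(\operatorname{Re}\boldsymbol\Delta)\mathbf U$, and therefore

$$\lambda_j(\mathbf X)\le\sigma_j(\boldsymbol\Delta)\quad\text{for all }j.\tag{18}$$

*Step 3: The remaining coupling.* Set $q_i'=2q_i$ for $i\in L$, and $q_i'=q_i$ otherwise. For $l\in L$ and $j\notin L$, we have $q_l/q_j\le1/(4m)$. By the Cauchy–Schwarz inequality,

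$$2q_l'\,|[\mathbf S_1]_{jl}|^2=q_l\,|H_{jl}+\overline{H_{lj}}|^2\le\Big(1+\frac1{4m}\Big)\big(q_l|H_{jl}|^2+q_j|H_{lj}|^2\big).$$

Entries with both indices outside $L$ are bounded as in the proof of Theorem 1. Since $q_i'$ is constant on each group, conjugation by $\mathbf U$ preserves the weighted sum in (6). Hence

$$\sum_{i,j}\min(q_i',q_j')\,\big|[\mathbf G-\mathbf X]_{ij}\big|^2\le\Big(1+\frac1{4m}\Big)F(\mathbf q).\tag{19}$$

Apply Lemma 2 with the weights $z_i$ and $q_i'$. For $0\le u\le(1-\frac1{2m})/b$,

$$q_i'(1/z_i-u)=\begin{cases}\frac b2(1-uz_i)\ge\frac b2(1-8\theta),&i\in L,\\[2pt] mb(1-uz_i)\ge\frac b2,&i\notin L.\end{cases}$$

Thus $c\ge(1-\frac1{2m})(1-8\theta)$.

*Step 4: Combination.* Let $\pi$ be the permutation supplied by Lemma 2. By (18),

$$\big(\gamma_i-\sigma_{\pi(i)}(\boldsymbol\Delta)\big)_+\le|\gamma_i-g_i|+\big(g_i-\lambda_{\pi(i)}(\mathbf X)\big)_+.$$

As in Theorem 2, monotonicity gives $V_d\le\sum_iy_i^2(\gamma_i-\sigma_{\pi(i)}(\boldsymbol\Delta))_+^2$. Now use $y_i\le z_i$, Minkowski's inequality, (17), and (19) to obtain

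$$\sqrt{V_d}\le\left[\Big(\frac{32m^{11}}{\sqrt r}\Big)^{1/2}+\Big(\frac{1+\frac1{4m}}{(1-\frac1{2m})(1-8\theta)}\Big)^{1/2}\right]\sqrt{F(\mathbf q)}.$$

Together with (15) and (16), this implies

$$\limsup_{r\to\infty}\frac{\rho(r)}{\sqrt r}\le\Big(\frac18+\frac5{4m}\Big)\frac{1+\frac1{4m}}{1-\frac1{2m}}.$$

Letting $m\to\infty$ completes the proof.

### B. Proof of Proposition 2

By continuity, we may assume that all $p_l>0$. Put $g_l=\gamma_l^2+\tau$, $\mathbf G=\operatorname{diag}(g_1,\dots,g_r)$, and $a_l=p_lg_l$. Relabel the eigenmodes so that $a_1\ge\dots\ge a_r$, and set $a_{r+1}=0$.

For $\mathbf X\succ\mathbf 0$, let $d_l=\det\mathbf X_l/\det\mathbf X_{l-1}$, with $\det\mathbf X_0=1$. Define a weighted version of the log-determinant divergence by

$$K(\mathbf X)=\sum_lp_l\big[X_{ll}-g_l-g_l\ln(d_l/g_l)\big].$$

Lemma 1, applied for each $l$ to $f(t)=t-g_l-g_l\ln(t/g_l)$, gives

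$$K(\mathbf X)=\int_0^\infty\sum_lp_l(g_l-t)\big[1\{l\in\mathcal A(t)\}-1\{g_l\le t\}\big]\frac{dt}t.\tag{20}$$

Every summand in (20) is nonnegative.

*1) Proof of (13).* Take $\mathbf X=\boldsymbol\Delta^H\boldsymbol\Delta+\tau\mathbf I$ and $\boldsymbol\delta=\boldsymbol\sigma(\boldsymbol\Delta)$. Then $|\mathcal A(\nu+\tau)|=J(\nu)$. Keeping only the terms with $t<g_l$ in (20) shows that $\Phi_\tau(\mathbf p,\boldsymbol\delta)\le K(\mathbf X)$.

Define

$$\mathbf O=\begin{bmatrix}\boldsymbol\Gamma\\ \sqrt\tau\,\mathbf I\end{bmatrix}\mathbf G^{-1/2},\qquad\mathbf Y=\begin{bmatrix}\boldsymbol\Delta\\ \sqrt\tau\,\mathbf I\end{bmatrix}\mathbf G^{-1/2}.$$

Let $\mathbf O_{[l]}$ and $\mathbf Y_{[l]}$ consist of their first $l$ columns. The columns of $\mathbf O$ are orthonormal. With $\psi(s)=s^2-1-2\ln s$, summation by parts gives

$$K(\mathbf X)=\sum_l(a_l-a_{l+1})\sum_{j\le l}\psi\big(\sigma_j(\mathbf Y_{[l]})\big).\tag{21}$$

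Summation by parts and Mirsky's inequality also give

$$C(\mathbf p,\boldsymbol\Delta)=\sum_l(a_l-a_{l+1})\|\mathbf O_{[l]}-\mathbf Y_{[l]}\|_F^2\ge\sum_l(a_l-a_{l+1})\sum_{j\le l}\big(1-\sigma_j(\mathbf Y_{[l]})\big)^2.\tag{22}$$

We compare these sums term by term. Write $\psi(s)=(1-s)^2+2(s-1-\ln s)$. For $s\ge1$, we have $s-1-\ln s\le(1-s)^2/2$. For $0<s<1$,

$$s-1-\ln s=\sum_{n\ge2}\frac{(1-s)^n}n\le(1-s)^2\Big(\frac12+\ln\frac1s\Big).$$

Hence $\psi(s)\le2[1+(\ln(1/s))_+](1-s)^2$ for all $s>0$.

Finally, for any vector $\mathbf v$, we have $\sqrt\tau\,\|\mathbf G^{-1/2}\mathbf v\|\le\|\mathbf Y\mathbf v\|$. Therefore

$$\|\mathbf v\|=\|\mathbf O\mathbf v\|\le\|\mathbf Y\mathbf v\|+\|\boldsymbol\Gamma-\boldsymbol\Delta\|_2\|\mathbf G^{-1/2}\mathbf v\|\le\Big(1+\frac{\|\boldsymbol\Gamma-\boldsymbol\Delta\|_2}{\sqrt\tau}\Big)\|\mathbf Y\mathbf v\|.$$

This bounds the reciprocal of every singular value appearing in (21). Comparing (21) with (22) proves (13).

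*2) Proof of (14).* Replace the $j$th largest entry of $\boldsymbol\delta$ by its minimum with the $j$th largest entry of $\boldsymbol\gamma$. By monotonicity, the new vector lies in $\mathcal D$. The value of $\Phi_\tau$ is unchanged, because $\ell_j(\nu)=0$ once $\nu$ exceeds the $j$th largest of the $\gamma_i^2$. We may thus assume that

$$J(t-\tau)\ge\#\{l:g_l\le t\}\quad\text{for all }t>0,\tag{23}$$

where $J(\nu)=0$ for $\nu<0$.

For each $t>0$, order the indices by increasing value of

$$p_l(g_l-t)/t=a_l/t-p_l,$$

breaking ties in favor of the smaller index. Let $\mathcal B(t)$ consist of the first $J(t-\tau)$ indices. By (23), it contains every $l$ with $g_l\le t$.

We claim that $N_l(t)=|\mathcal B(t)\cap\{1,\dots,l\}|$ is nondecreasing in $t$. Suppose that $t<t'$ and $N_l(t')<N_l(t)$. Since $|\mathcal B(t')|\ge|\mathcal B(t)|$, there are indices $j\le l<i$ with

$$j\in\mathcal B(t)\setminus\mathcal B(t'),\qquad i\in\mathcal B(t')\setminus\mathcal B(t).$$

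Thus $j$ precedes $i$ at $t$, but not at $t'$. This is impossible, because $(a_j-a_i)/t-(p_j-p_i)$ is nonincreasing in $t$. The claim follows.

Each $N_l$ rises from $0$ to $l$, and $N_l-N_{l-1}\in\{0,1\}$. Consequently, the jump points of $N_{l-1}$ and $N_l$, counted with multiplicity, interlace.

The converse of Cauchy's theorem [13] states that a Hermitian matrix can be bordered by one row and column to obtain any spectrum interlaced by its own. Applying it successively gives a Hermitian $\mathbf X$ whose submatrices $\mathbf X_l$ have these jump points as their eigenvalues. The eigenvalues of $\mathbf X$ are $\delta_j^2+\tau$, and $\mathcal A(t)=\mathcal B(t)$ except at finitely many points. Equation (20) now gives

$$K(\mathbf X)=\Phi_\tau(\mathbf p,\boldsymbol\delta).$$

Let $\mathbf X=\mathbf T^H\mathbf T$ be the Cholesky factorization, so that $T_{ll}=\sqrt{d_l}$. Using $\ln u\le u-1$ with $u=\sqrt{d_l/g_l}$, we obtain

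$$\sum_lp_l\|(\mathbf G^{1/2}-\mathbf T)\mathbf e_l\|^2=\sum_lp_l\big(X_{ll}-2\sqrt{g_ld_l}+g_l\big)\le K(\mathbf X).$$

Form $\boldsymbol\Delta$ from $\mathbf T$ by keeping its singular vectors and replacing each singular value $\sqrt{\delta_j^2+\tau}$ by $\delta_j$. Then

$$\boldsymbol\Delta\in\mathcal E,\qquad\|\mathbf T-\boldsymbol\Delta\|_2\le\sqrt\tau,\qquad\|\mathbf G^{1/2}-\boldsymbol\Gamma\|_2\le\sqrt\tau.$$

Since $\mathbf 1^T\mathbf p=1$, the triangle inequality gives $\sqrt{C(\mathbf p,\boldsymbol\Delta)}\le\sqrt{K(\mathbf X)}+2\sqrt\tau$. This proves (14).
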